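# For Most Large Underdetermined Systems with Any Given Sparse Pattern, Sparse Near-Solutions Are Unstable

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho showed that for most dense $n$ by $m$ matrices $\Phi$ with unit columns and $n\le m=O(n)$, $\ell^1$ minimization recovers every $\rho n$-sparse vector to within $C\epsilon$ from data with $\ell^2$ noise $\epsilon$. We ask what remains of this when $\Phi$ is itself sparse.

Let $m\ge An$ with $A>1$. Prescribe *any* pattern of nonzero positions, averaging at most $d$ per column, where $2\le d=n^{o(1)}$. Put uniform measure on the unit-column matrices with that pattern. For all but a vanishing fraction of them, every recovery method has worst-case noise amplification at least $n^{c(A)/\log d}$, already at sparsity $\sqrt n$. Conversely, when $m=O(n)$, for each $\gamma>0$ some pattern with $O(n^\gamma)$ positions per column keeps $C$ bounded.

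For random patterns with $t$ entries $\pm1/\sqrt t$ in each column and $s$ in each row, $3\le t\le s$ fixed, we find the exact order of the amplification at each sparsity $k\le\rho n$. It is $\log 2k$ in the square case $s=t$. In the underdetermined case it is $k^\kappa$, where

$$\kappa=\frac{\log\big((s-1)/(t-1)\big)}{2\log\big((s-1)(t-1)\big)}.$$

In both cases $\ell^1$ minimization attains this order.

For *every* unit-column matrix with $m\ge An$ and boundedly many nonzeros per row and column, the amplification is at least logarithmic. After a random relative perturbation of the nonzeros, of any fixed small size, it is polynomial with high probability.

**Key Words and Phrases.** Sparse Matrices. Noise Amplification. $\ell^1$ Minimization. Low-Density Parity-Check Matrices. Almost-Spherical Sections.

## 1 Introduction

Large linear systems are often sparse: each equation involves only a few unknowns. Sometimes the physics dictates this, and sometimes a designer chooses it to save storage and time. The basic theorem on sparse near-solutions [6] covers "most" matrices, but in a measure that gives the sparse ones no weight.

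This paper takes "most" within a prescribed pattern of zeros. The answer changes: *whatever sparse pattern we prescribe, most underdetermined systems with that pattern have sparse near-solutions that are far apart compared with the noise.* The square and underdetermined cases, which behave alike for dense matrices, also separate. On random regular patterns the first loses a logarithm and the second loses a power.

### 1.1 Background

Suppose $\|y-\Phi\alpha_0\|_2\le\epsilon$ and $\|\alpha_0\|_0\le k$. A recovery method is any map $(y,\epsilon)\mapsto\hat\alpha$, tractable or not. It has *amplification* $C$ at sparsity $k$ if $\|\hat\alpha-\alpha_0\|_2\le C\epsilon$ for all such $y,\epsilon,\alpha_0$. Let $C_k(\Phi)$ be the infimum of the attainable amplifications, and put

$$\sigma_k(\Phi)=\min\{\|\Phi x\|_2/\|x\|_2:\ 0<\|x\|_0\le k\}.$$

Taking $y=0$ and $\alpha_0=\pm x$ shows that

$$C_k(\Phi)\ge 1/\sigma_k(\Phi).\tag{1.1}$$

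The method of main interest returns any solution $\hat\alpha_{1,\epsilon}$ of

$$(P_{1,\epsilon})\qquad \min\|\alpha\|_1\ \text{ subject to }\ \|y-\Phi\alpha\|_2\le\epsilon.$$

Donoho [6] proved that its amplification at sparsity $\rho n$ is bounded for most dense $\Phi$ with $n\le m\le An$; see also [4].

For sparse matrices, expansion gives stability when noise and error are measured in $\ell^1$ [2]. There are related restricted isometry results in $\ell^p$, $p<2$ [1, 9]. In $\ell^2$, lower bounds on the density of restricted isometries appear in [1, 5, 13]. They concern two-sided estimates, and do not exclude a bounded $C$ when $m=O(n)$.

The closest earlier work is by Guruswami, Manohar and Mosheiff [9]. Using vectors that decay along trees, they showed that the nullspace of a randomly signed random biregular matrix is polynomially far from a Euclidean section. Their bounds do not determine the exponent. More recently, Huang, Rudelson and Tikhomirov [10] showed that random column subsets of sparse matrices are badly invertible, under conditions that limit the overlaps between columns. Our bounds for arbitrary patterns need no condition on overlaps or short cycles.

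### 1.2 This Paper

Sections 2 and 3 determine the amplification for random regular patterns, up to constant factors. The tool is an endpoint weak-type inequality. It also gives the exact order of the distortion of the nullspace for 0/1 matrices.

Section 4 contains the main result, on arbitrary patterns. Let $u_j(\ell)$ be the squared distance from column $j$ to the span of the other columns within $\ell$ steps of it, where one step joins two columns that share a row. We prove that for Gaussian entries on *every* pattern, and for every $\ell\ge0$,

$$\sum_{j=1}^m E\,\frac{u_j(\ell+1)}{u_j(\ell)}\ \le\ n .\tag{1.2}$$

Each further step therefore shrinks the squared distance by an average factor of $n/m$ or better. On a sparse pattern we can take many steps while using few columns.

For an individual, unperturbed sparse matrix we prove only a logarithmic lower bound. Whether finely tuned entries can avoid polynomial growth remains open.

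"With overwhelming probability" means with probability tending to 1 as $n\to\infty$. Sparsity levels are rounded down.

### 1.3 Potential Applications

In coding theory, low-density matrices are improved by redesigning the graph, for instance through irregular degrees, protographs or spatial coupling. With Gaussian weights, no such redesign gives bounded worst-case $\ell^2$ amplification unless the density is polynomial.

There is also a positive message. On random regular patterns with equal magnitudes, the loss belongs to the system, and $\ell^1$ minimization adds only a constant factor to it. For $(t,s)=(3,6)$ the amplification grows like $k^\kappa$ with $\kappa\approx0.199$. All these statements concern the worst signal and the worst noise.

## 2 The Case $m=n$

Fix $3\le t\le s$ and let $tm=sn$. A *random regular pattern* is drawn uniformly from the subsets of $[n]\times[m]$ with $t$ positions in each column and $s$ in each row. A *signing* of it is a matrix $\Phi$ with entries $\pm1/\sqrt t$ in those positions and zeros elsewhere.

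**Theorem 2.1** *Fix $s=t\ge3$. There are $\rho,c,C>0$ so that, with overwhelming probability, every signing $\Phi$ of a random regular pattern has the following properties for all $1\le k\le\rho n$.*

*(a) If $\|y-\Phi\alpha_0\|_2\le\epsilon$ and $\|\alpha_0\|_0\le k$, then $\|\hat\alpha_{1,\epsilon}-\alpha_0\|_2\le C\log(2k)\,\epsilon$.*

*(b) $C_k(\Phi)\ge c\log(2k)$.*

### 2.1 Proof Outline

The lemmas of this section allow $s\ge t$, so that Section 3 can use them. Constants $c_1,c_2,\dots$ in Sections 2 and 3 depend only on $s,t$. Put

$$b=t-1,\qquad q=s-1,\qquad \Lambda=bq,\qquad \beta=\frac{\log b}{\log\Lambda},\qquad \kappa=\frac12-\beta.$$

Thus $b=\Lambda^\beta$ and $q=\Lambda^{1-\beta}$, and $\kappa=0$ in the square case.

View the pattern as a bipartite graph on rows and columns. Given a nonempty set $S$ of columns, let $S_i$ be the columns at distance $2i$ from $S$, and $R_i$ the rows at distance $2i+1$. Then

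$$|R_i|\le t|S|\Lambda^i,\qquad |S_i|\le (t/b)|S|\Lambda^i.$$

With $e(\cdot,\cdot)$ counting edges, define the number of *collisions* through stage $i$ by

$$K_i(S)=\sum_{l=0}^i\Big(e(S_l,R_l)-|R_l|+e(R_l,S_{l+1})-|S_{l+1}|\Big).$$

We use three events, with parameters $c_1,i_0,\rho_0$.

- $\Omega_n^1$: $\ K_i(S)\le c_1\big((i+1)|S|+|S|^2\Lambda^{2i}/n\big)$ whenever $|S|\Lambda^i\le\rho_0n$.
- $\Omega_n^2$: $\ K_{i_0}(S)\le\frac54|S|$ whenever $|S|\le\rho_0n$.
- $\Omega_n^3$: $\ K_i(\{1\})=0$ whenever $\Lambda^i\le\sqrt n/\log n$.

**Lemma 2.1** *There is $c_1$ so that, for each $i_0$ and all sufficiently small $\rho_0>0$, the three events hold with overwhelming probability.*

Let $x^*_1\ge x_2^*\ge\cdots$ be the magnitudes of the entries of $x$, and define

$$M(x)=\max_v\,v^{1-\beta}x_v^*.$$

For every set $I$ of columns,

$$\|x_I\|_1\le M(x)\,|I|^\beta/\beta.\tag{2.1}$$

Put $Y(N)=\sqrt{\log 2N}$ if $s=t$, and $Y(N)=N^\kappa$ if $s>t$.

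**Lemma 2.2** *For $i_0$ large enough and $\rho_0$ small enough, the following holds on $\Omega_n^1\cap\Omega_n^2$. For every signing, every $x\in\mathbf R^m$ and every $1\le N\le\rho_0n$,*

$$M(x)\le c_2\big(Y(N)\|\Phi x\|_2+N^{-\beta}\|x\|_1\big).$$

We prove these lemmas in the next two subsections. Assume them for now, and suppose the three events hold.

Let $x=\hat\alpha_{1,\epsilon}-\alpha_0$ and $I=\operatorname{supp}\alpha_0$. Feasibility gives $\|\Phi x\|_2\le2\epsilon$, and optimality gives $\|x_{I^c}\|_1\le\|x_I\|_1$. By (2.1), $\|x\|_1\le2M(x)k^\beta/\beta$.

Choose an integer $H$ with $2c_2H^{-\beta}/\beta\le1/2$, and set $\rho=\rho_0/H$. Lemma 2.2 with $N=Hk$ yields $M(x)\le c_3Y(k)\epsilon$. Also

$$\sum_{v>k}(x_v^*)^2\le x_k^*\|x\|_1\le 2M(x)^2/\beta.$$

Hence

$$\|x\|_2\le c_3Y(k)\Big(\frac2\beta+\sum_{v\le k}v^{-1-2\kappa}\Big)^{1/2}\epsilon.\tag{2.2}$$

For $\kappa=0$ this is part (a).

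For (b) we taper the tree vectors of [9]. Let $S=\{1\}$ and $g=\lfloor\log_\Lambda\min(k,n^{1/3})\rfloor$, and suppose $g\ge1$. By $\Omega_n^3$ the first $g$ stages form a tree.

Set $|x_j|=q^{-i}(1-i/g)$ for $j\in S_i$, $i<g$, and $x_j=0$ elsewhere. Choose the signs so that, in each row, the $q$ children oppose the parent. Then $\|x\|_0\le\Lambda^g\le k$. On each of the $tq^{2i}$ rows of $R_i$, $i<g$, the vector $\Phi x$ has magnitude $q^{-i}/(g\sqrt t)$, and it vanishes elsewhere. Therefore

$$\|\Phi x\|_2^2=1/g,\qquad \|x\|_2^2\ge\sum_{i<g}(1-i/g)^2\ge g/3.$$

Since always $\sigma_k\le1$, (1.1) gives $C_k\ge\max(1,g/\sqrt3)\ge c\log 2k$. QED

### 2.2 Control of Collisions

**Proof of Lemma 2.1.** We may work in the configuration model, which for fixed degrees gives a simple graph with probability bounded below [15].

Fix $S$, and put $v=|S|$ and $w=v\Lambda^i$, where $w\le n/(4t)$. Reveal edges one at a time in breadth-first order. Stages $0,\dots,i$ reveal at most $T=2stw\le sn/2$ edges, and $K_i(S)$ counts those that end at a vertex already found. Given the past, each edge does so with probability at most $sT/(sn-T)\le2T/n$. So, with $a=8es^2t^2$ and any integer $\lambda\ge1$,

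$$P\{K_i(S)\ge\lambda\}\le\binom T\lambda\Big(\frac{2T}n\Big)^\lambda\le\Big(\frac{aw^2}{\lambda n}\Big)^\lambda.\tag{2.3}$$

Taking $\lambda=1$ settles $\Omega_n^3$.

For $\Omega_n^1$, put $X=aw^2/n$ and $\lambda=\lceil 2v+5vi\log\Lambda+eX\rceil$. The right side of (2.3) is at most

$$\Big(\frac X{2v}\Big)^{2v}e^{-(\lambda-2v)}\le\Big(\frac{av}{2n}\Big)^{2v}\Lambda^{-iv}.$$

Sum over $i$ and over the at most $(em/v)^v$ sets of size $v$. The failure probability is at most $2\sum_{v\le\rho_0n}(c_4v/n)^v$, which tends to zero if $c_4\rho_0\le1/2$. The resulting $c_1$ depends only on $s,t$.

For $\Omega_n^2$, take $\lambda=\lfloor5v/4\rfloor+1$. For small $\rho_0$, the bound (2.3) is at most $(a\Lambda^{2i_0}v/n)^{5v/4}$. The union bound is $\sum_{v\le\rho_0n}\big(a'(v/n)^{1/4}\big)^v$, with $a'=a'(s,t,i_0)$. This too tends to zero for small $\rho_0$. QED

### 2.3 A Weak-Type Inequality

The argument extends the unique-neighbor counting used for expanders [2, 9] from one layer to all layers at once. Only the starting set is chosen adversarially, so we lose one constant factor in total, however many layers we use.

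**Proof of Lemma 2.2.** Let $M=M(x)$ be attained at $v$. If $v>N$, then $M\le v^{-\beta}\|x\|_1\le N^{-\beta}\|x\|_1$ and we are done. Otherwise let $S$ index $v$ largest entries of $x$, let $g\ge0$ be the largest integer with $v\Lambda^g\le N$, and put $\zeta=\sqrt t\,\Phi x$.

Call a row of $R_i$ *single* if it has exactly one neighbor in $S_i$. A column $j\in S_i$ lies in

- $p_j$ rows of $R_{i-1}$,
- $f_j$ single rows of $R_i$, and
- $o_j$ other rows of $R_i$.

Thus $p_j+f_j+o_j=t$, with $p_j=0$ when $i=0$ and $p_j\ge1$ otherwise. A row with $\nu\ge2$ neighbors in $S_i$ accounts for $\nu-1\ge\nu/2$ collisions. Hence

$$\sum_{l=0}^i\sum_{j\in S_l}o_j+2\sum_{l=1}^i\sum_{j\in S_l}(p_j-1)\le2K_i(S).\tag{2.4}$$

Apply the triangle inequality to the equation of each single row of $R_i$, and add:

$$\sum_{j\in S_i}f_j|x_j|\le\|\zeta_{R_i}\|_1+\sum_{j\in S_{i+1}}p_j|x_j|.$$

Multiply by $b^{-i}$ and sum over $0\le i\le g$. Since $bp_j-f_j=t(p_j-1)+o_j$, we get

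$$\sum_{j\in S}(t-o_j)|x_j|-\sum_{i=1}^gb^{-i}\sum_{j\in S_i}\big(t(p_j-1)+o_j\big)|x_j|\ \le\ \sum_{i=0}^gb^{-i}\|\zeta_{R_i}\|_1+tb^{-g}\|x\|_1.\tag{2.5}$$

On the left, first take the sum over $S$ together with the terms $i\le i_0$. We have $|x_j|\ge x_v^*$ on $S$, $|x_j|\le x_v^*$ off $S$, and $t/b\le2$. By (2.4) and $\Omega_n^2$, these terms total at least

$$x_v^*\big(tv-2K_{i_0}(S)\big)\ge\tfrac12vx_v^*=\tfrac12Mv^\beta.$$

For $i>i_0$, the coefficient $t(p_j-1)+o_j$ is at most $t^2$. By (2.4) it is nonzero for at most $2K_i(S)$ columns of $S_i$. Using (2.1), $\Omega_n^1$ and $b=\Lambda^\beta$, the remaining terms have total magnitude at most

$$c_5Mv^\beta\sum_{i_0<i\le g}\Big((i+1)\Lambda^{-i}+\frac{v\Lambda^i}n\Big)^\beta\le c_5Mv^\beta\Big(\sum_{i>i_0}(i+1)b^{-i}+2\rho_0^\beta\Big).$$

Here $c_5=t^2(2c_1)^\beta/\beta$ does not depend on $i_0$ or $\rho_0$. Choose $i_0$ large and then $\rho_0$ small, so that this is at most $Mv^\beta/4$. The left side of (2.5) is now at least $Mv^\beta/4$.

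On the right, $\|\zeta_{R_i}\|_1\le(tv\Lambda^i)^{1/2}\|\zeta_{R_i}\|_2$, and the sets $R_i$ are disjoint. Divide by $v^\beta$ and apply Cauchy–Schwarz:

$$\frac M4\le\sqrt t\,\Big(\sum_{i=0}^g(v\Lambda^i)^{2\kappa}\Big)^{1/2}\|\zeta\|_2+t(v\Lambda^g)^{-\beta}\|x\|_1.$$

The lemma follows, since $N/\Lambda<v\Lambda^g\le N$. QED

## 3 The Case $m>n$: Regular Patterns

**Theorem 3.1** *Fix $s>t\ge3$. There are $\rho,c,C>0$ so that, with overwhelming probability, every signing $\Phi$ of a random regular pattern has the following properties for all $1\le k\le\rho n$.*

*(a) If $\|y-\Phi\alpha_0\|_2\le\epsilon$ and $\|\alpha_0\|_0\le k$, then $\|\hat\alpha_{1,\epsilon}-\alpha_0\|_2\le Ck^\kappa\epsilon$.*

*(b) $C_k(\Phi)\ge ck^\kappa$.*

### 3.1 Proof Outline

We work on the same three events. Part (a) is (2.2), whose sum is now bounded.

For (b), we continue the tree vector past the depth at which cycles appear. We may assume $k\ge\Lambda$. Let $S=\{1\}$ and choose $g$ with $\Lambda^{g+1}\le k<\Lambda^{g+2}$.

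Fix a breadth-first search tree rooted at column 1. Set $|x_j|=q^{-i}$ on $S_i$ for $i\le g$, and $x_j=0$ elsewhere. Choose the signs so that, in each row, its children in the search tree oppose its parent. Then

$$\|x\|_0\le k,\qquad\|x\|_2\ge1,\qquad\|x\|_1\le c_6k^\beta.\tag{3.1}$$

For $i<g$, the vector $\Phi x$ vanishes on each single row of $R_i$ that is the parent of all its other neighbors. At most $K_i(S)$ rows of $R_i$ are not of this kind. So

$$t\|\Phi x\|_2^2\le s^2\Big(t\Lambda^gq^{-2g}+\sum_{i<g}K_i(S)q^{-2i}\Big).$$

Here $\Lambda^gq^{-2g}=\Lambda^{-2\kappa g}$. By $\Omega_n^1$ and $\Omega_n^3$, the sum is at most

$$c_1\sum_{\Lambda^i>\sqrt n/\log n}(i+1)q^{-2i}+\frac{c_1}n\sum_{i<g}b^{2i}\ \le\ n^{-(1-\beta)+o(1)}+c_1\frac{\Lambda^{2\beta g}}n.$$

Both terms are $O(k^{-2\kappa})$, because $2\kappa=1-2\beta<1-\beta$ and $\Lambda^g\le k\le n$. Thus

$$\|\Phi x\|_2\le c_7k^{-\kappa},\tag{3.2}$$

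and (1.1) gives (b). QED

### 3.2 Distortion of the Nullspace

Put $\Delta(\Phi)=\max\{\sqrt m\,\|x\|_2/\|x\|_1:\ \Phi x=0,\ x\ne0\}$. The nullspace is an almost-spherical section of the $\ell^1$ ball when $\Delta$ is bounded.

**Corollary 3.1** *Fix $s>t\ge3$ and $\tau>0$. There are $C(s,t)$ and $c(s,t,\tau)>0$ so that, with overwhelming probability, every signing has $\Delta(\Phi)\le Cn^\kappa$, and every signing whose nonzero singular values are at least $\tau$ has $\Delta(\Phi)\ge cn^\kappa$.*

**Proof.** Since $\kappa>0$, we have $\|x\|_2\le c_8M(x)$. Lemma 2.2 with $N=\rho_0n$ then gives the upper bound.

For the lower bound, take $x$ from (3.1) with $k=\rho n$, and project it on the nullspace. By (3.2) it moves by $O(n^{-\kappa})$ in $\ell^2$, hence by $O(n^\beta)$ in $\ell^1$. The projection has $\ell^2$ norm at least $1/2$ and $\ell^1$ norm $O(n^\beta)$. QED

For the 0/1 matrix of the pattern, the least nonzero singular value is at least $\sqrt{s-1}-\sqrt{t-1}-o(1)$ with overwhelming probability [3]. Its nullspace therefore has distortion of exact order $n^\kappa$.

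## 4 The Case $m>n$: Arbitrary Patterns

A *pattern* is now any $\mathcal P\subset[n]\times[m]$ with no empty column. To *draw $\Phi$ on $\mathcal P$*, put independent centered Gaussians of arbitrary positive variances in its positions, and normalize the columns. Equal variances give uniform measure on the unit-column matrices with that pattern. For the full pattern this is the measure used in [6].

A pattern or matrix has *degrees at most $(t,s)$* if each column has at most $t$ nonzero positions and each row at most $s$. We take $t,s\ge2$ and, for $k\ge1$, write

$$L=\lfloor\log k/\log(ts)\rfloor.$$

**Theorem 4.1** *Let $m>n$, and draw $\Phi$ on any pattern with degrees at most $(t,s)$. With probability at least $1-4k/n$, we have $\sigma_k(\Phi)^2\le e\,(n/m)^L$, and hence*

$$C_k(\Phi)\ge\sqrt{\frac n{em}}\;k^{\kappa'},\qquad\kappa'=\frac{\log(m/n)}{2\log(ts)}.$$

If $m/n=s/t$ is fixed and $t\to\infty$, then $\kappa'/\kappa\to1$. So the exponent forced on every Gaussian pattern is asymptotically the one attained by the signed regular matrices of Section 3.

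The next result identifies the density at which bounded amplification becomes possible.

**Theorem 4.2** *Fix $A>1$.*

*(a) There is $c(A)>0$ with the following property. Draw $\Phi$ on any sequence of patterns with $m\ge An$ and at most $dm$ positions, where $2\le d=n^{o(1)}$. With overwhelming probability,*

$$C_{\sqrt n}(\Phi)\ge n^{c(A)/\log d}.$$

*(b) Fix $\gamma>0$ and let $n\le m\le An$. There are $\rho,C>0$, depending on $A$ and $\gamma$, and patterns with $O(n^\gamma)$ positions per column, such that under uniform measure $(P_{1,\epsilon})$ has amplification $C$ at sparsity $\rho n$ with overwhelming probability.*

Finally, we prescribe the entries as well.

**Theorem 4.3** *Let $\Phi^0$ be any matrix with unit columns, degrees at most $(t,s)$, and $\delta=1-n/m>0$.*

*(a) Its operator norm obeys $\|\Phi^0\|\le\sqrt s$, and*

$$C_k(\Phi^0)\ge\frac{(2L+1)\sqrt{m/n-1}}{\|\Phi^0\|}.$$

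*(b) Let $0<\eta\le1$ and $\Phi_{rj}=\Phi^0_{rj}\exp(\xi_{rj})$, with the $\xi_{rj}$ independent and uniform on $[-\eta,\eta]$. With probability at least $1-8k/(\delta m)$,*

$$C_k(\Phi)^2\ge\frac\delta{30}\big(\exp(2\eta\delta L/t)-1\big).$$

### 4.1 Proof Outline

In the bipartite graph of the pattern, let $B_j(\ell)$ be the set of columns within distance $2\ell$ of column $j$. Let $B^r(\ell)$ be the set of columns within distance $2\ell+1$ of row $r$. Then $|B_j(\ell)|\le(ts)^\ell$, and

$$B_j(\ell)\subset B^r(\ell)\subset B_j(\ell+1)\qquad\text{for }(r,j)\in\mathcal P.\tag{4.1}$$

Define

$$u_j(\ell)=\min\{\|\Phi x\|_2^2:\ x_j=1,\ \operatorname{supp}x\subset B_j(\ell)\},\qquad X_{j,\ell}=\frac{u_j(\ell+1)}{u_j(\ell)},$$

with $0/0=0$. Thus $X_{j,\ell}\in[0,1]$. The main step, proved in Sections 4.2 and 4.3, is inequality (1.2).

**Lemma 4.1** *If $\Phi$ is drawn on any pattern, then $\sum_jEX_{j,\ell}\le n$ for every $\ell\ge0$.*

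We also use a standard variance bound; see [12].

**Lemma 4.2** *Let $X_1,\dots,X_m$ be bounded functions of independent variables, each variable entering at most $\nu$ of the functions. Then $\operatorname{Var}\sum_jX_j\le\nu\sum_j\operatorname{Var}X_j$.*

**Proof.** In the orthogonal Hoeffding decomposition, a nonempty set of variables has a nonzero component in at most $\nu$ of the $X_j$. Apply Cauchy–Schwarz to the sum of these components, then sum over sets. QED

**Proof of Theorem 4.1.** We may assume $L\ge1$. Put $Z=\sum_{\ell<L}\sum_jX_{j,\ell}$, so that $EZ\le nL$.

The variable $X_{j,\ell}$ depends only on the columns in $B_j(\ell+1)$, and each column lies in at most $(ts)^{\ell+1}$ such balls. Also $\operatorname{Var}X_{j,\ell}\le EX_{j,\ell}$. The two lemmas give

$$\sqrt{\operatorname{Var}Z}\le\sum_{\ell<L}\sqrt{(ts)^{\ell+1}n}\le2\sqrt{kn}.$$

By Chebyshev's inequality, $Z\le n(L+1)$ with probability at least $1-4k/n$.

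Since $u_j(0)=1$, we have $u_j(L)=\prod_{\ell<L}X_{j,\ell}$. On the event just found, the arithmetic–geometric mean inequality gives

$$\sigma_k^2\le\min_ju_j(L)\le\Big(\prod_{j,\ell}X_{j,\ell}\Big)^{1/m}\le\Big(\frac Z{mL}\Big)^L\le e\Big(\frac nm\Big)^L.$$

Now apply (1.1). QED

### 4.2 Counting by Rows and by Columns

This subsection is deterministic, and the columns $\phi_j$ need not be normalized. We use the leave-one-out formulas familiar from random matrix theory.

Fix $z>0$. For a set $S$ of columns containing $j$, put

$$W_j(S)=z\big(zI+\Phi_{S\setminus j}\Phi_{S\setminus j}^T\big)^{-1},\qquad w_j(S)=\phi_j^TW_j(S)\phi_j.$$

The matrix $W_j(S)$ does not involve $\phi_j$, and it decreases in the semidefinite order as $S$ grows. By the ridge regression formula,

$$w_j(S)=\min\Big\{\|\Phi x\|_2^2+z\sum_{j'\ne j}x_{j'}^2:\ x_j=1,\ \operatorname{supp}x\subset S\Big\}.\tag{4.2}$$

In particular $w_j(B_j(\ell))\downarrow u_j(\ell)$ as $z\downarrow0$.

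Give position $(r,j)$ the weight

$$\mu_{rj}(S)=\frac{\Phi_{rj}\,(W_j(S)\phi_j)_r}{z+w_j(S)},$$

which may be negative. Summing down a column gives

$$\sum_r\mu_{rj}(S)=1-\frac z{z+w_j(S)}.\tag{4.3}$$

By the Sherman–Morrison formula, $W_j(S)\phi_j/(z+w_j(S))=(zI+\Phi_S\Phi_S^T)^{-1}\phi_j$. So summing along a row gives

$$\sum_{j\in S}\mu_{rj}(S)=\big[(zI+\Phi_S\Phi_S^T)^{-1}\Phi_S\Phi_S^T\big]_{rr}\le1.$$

Each row may use its own set $S$. The choice $B^r(\ell)$ contains all neighbors of $r$, and we obtain

$$\sum_{(r,j)\in\mathcal P}\mu_{rj}(B^r(\ell))\le n.\tag{4.4}$$

If the balls are centered at columns instead, (4.3) gives a total near $m$, provided the $w_j$ are large compared with $z$. The weights must therefore change when the balls are moved. The next step turns this change into decay of $w_j$.

### 4.3 Gaussian Averaging

**Lemma 4.3** *Let $g$ be a standard Gaussian vector in $\mathbf R^p$, let $z>0$, and let $0\preceq V'\preceq V_r\preceq V$ for $r=1,\dots,p$. Then*

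$$\sum_{r=1}^pE\,\frac{g_r(V_rg)_r}{z+g^TV_rg}\ \ge\ E\,\frac{g^TV'g}{z+g^TVg}.$$

**Proof.** We use $1/a=\int_0^\infty e^{-\theta a}d\theta$ and, for $U\succeq0$,

$$E\big[gg^Te^{-\theta g^TUg}\big]=\det(I+2\theta U)^{-1/2}(I+2\theta U)^{-1}.$$

By Fubini's theorem, the $r$-th term on the left equals

$$\int_0^\infty e^{-\theta z}\det(I+2\theta V_r)^{-1/2}\big[V_r(I+2\theta V_r)^{-1}\big]_{rr}\,d\theta.$$

The determinant factor is decreasing in $V_r$. The matrix

$$V_r(I+2\theta V_r)^{-1}=\frac{I-(I+2\theta V_r)^{-1}}{2\theta}$$

is positive semidefinite and increasing in $V_r$. Replace $V_r$ by $V$ in the determinant and by $V'$ in the matrix, and sum over $r$. The left side of the lemma is then at least

$$\int_0^\infty e^{-\theta z}\det(I+2\theta V)^{-1/2}\operatorname{tr}\big[V'(I+2\theta V')^{-1}\big]\,d\theta.$$

The trace is at least $\operatorname{tr}[V'(I+2\theta V)^{-1}]$. With this last replacement the integral equals the right side of the lemma. QED

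**Proof of Lemma 4.1.** The ratios $X_{j,\ell}$ are unchanged by scaling columns, so we use the Gaussian matrix before normalization.

Fix $j$ and condition on all other columns. On its support, $\phi_j=Dg$ with $D$ diagonal and $g$ standard Gaussian. Restrict $W_j(S)$ to that support. Let $V$, $V_r$, $V'$ be $DW_j(S)D$ for $S=B_j(\ell)$, $B^r(\ell)$, $B_j(\ell+1)$ respectively. These matrices are fixed by the conditioning, and (4.1) orders them as Lemma 4.3 requires. Hence

$$\sum_{r:(r,j)\in\mathcal P}E\,\mu_{rj}(B^r(\ell))\ \ge\ E\,\frac{w_j(B_j(\ell+1))}{z+w_j(B_j(\ell))}.$$

Sum over $j$ and apply (4.4). Then let $z\downarrow0$, using Fatou's lemma. QED

### 4.4 Removing the Degree Bounds

**Proof of Theorem 4.2(a).** Deleting columns cannot decrease $\sigma_k$. We keep the $m'=\lceil A^{3/4}n\rceil$ columns with fewest positions. Together they have at most $dm'$ positions, and each has at most $dm/(m-m')$.

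Put $t=s=\lceil ad\rceil$, with $a=a(A)$ large. For large $n$, each remaining column has at most $t$ positions. Cut each row into as few pieces as possible with at most $s$ positions each. The new pattern has $n'$ rows, where

$$n\le n'\le n+dm'/s\le A^{1/4}n.$$

So $m'/n'\ge\sqrt A$.

Draw $\Phi'$ on the new pattern, with the inherited variances. Theorem 4.1 with $k=\sqrt n$ gives, with probability at least $1-4/\sqrt n$, a $k$-sparse unit vector $x=x(\Phi')$ with $\|\Phi'x\|_2^2\le eA^{-L/2}$.

Now multiply the rows of $\Phi'$ by independent random signs, and add up the pieces of each original row. The result $\Phi$ has the required distribution on the retained columns. The cross terms average to zero, so

$$E\big(\|\Phi x\|_2^2\mid\Phi'\big)=\|\Phi'x\|_2^2.$$

By Markov's inequality, $\|\Phi x\|_2^2\le eA^{-L/4}$ outside a further event of probability at most $A^{-L/4}$. Finally, $L\ge c'(A)\log n/\log d$ for large $n$, and this tends to infinity. Apply (1.1). QED

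### 4.5 Polynomial Density Suffices

The construction follows Guruswami, Lee and Wigderson [8] and the tensor argument of Indyk and Szarek [11], with the noise term carried along.

**Proof of Theorem 4.2(b).** Fix an integer $h\ge1/\gamma$ and put $J=\lceil m^{1/h}\rceil$. Index columns by $[J]^h$; surplus columns are deleted at the end. Give each of the $hJ^{h-1}$ axis-parallel lines its own $n_0=\lfloor n/(hJ^{h-1})\rfloor$ rows, supported on that line. Each column has $hn_0\le J$ positions, and $n_0/J$ is bounded below. Fill the positions with independent $N(0,1/(hn_0))$ entries.

For suitable positive constants, each $n_0$ by $J$ block $\Gamma$ has bounded norm and $\sigma_{\rho'J}(\Gamma)\ge c'$, except with probability exponentially small in $J$ [7, Chapter 9]. So this holds for all blocks together, with overwhelming probability. Splitting a vector $v$ into its $\rho'J$ largest entries and the rest gives, for a constant $Q\ge1$,

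$$\|v\|_2\le Q\big(\|\Gamma v\|_2+\|v\|_1/\sqrt J\big).\tag{4.5}$$

Let $F_i$ be the function on $[J]^{h-i}$ obtained by summing $J^{-i/2}|x|$ over the first $i$ coordinates. Fix coordinates $i+2,\dots,h$. By the triangle inequality, the $\ell^2$ norm of $F_i$ in coordinate $i+1$ is at most $J^{-i/2}\sum\|x_{\rm line}\|_2$, the sum running over $J^i$ lines. By (4.5) and Cauchy–Schwarz, this is at most

$$Q\Big(\sum\|\Gamma_{\rm line}x_{\rm line}\|_2^2\Big)^{1/2}+QF_{i+1}.$$

Taking the $\ell^2$ norm in the fixed coordinates gives $\|F_i\|_2\le Q\|\Phi x\|_2+Q\|F_{i+1}\|_2$. Therefore

$$\|x\|_2\le hQ^h\|\Phi x\|_2+Q^h\|x\|_1/\sqrt m.$$

With overwhelming probability all column norms lie in $[1/2,2]$, so normalizing changes only the constants. The error $x=\hat\alpha_{1,\epsilon}-\alpha_0$ obeys $\|\Phi x\|_2\le2\epsilon$ and $\|x\|_1\le2\sqrt{\rho n}\,\|x\|_2$. For small $\rho$ the last term of the inequality is absorbed on the left. QED

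### 4.6 Prescribed Entries

**Proof of Theorem 4.3(a).** Cauchy–Schwarz in each row gives $\|\Phi^0x\|_2^2\le s\|x\|_2^2$.

Write $Q=\|\Phi^0\|$ and $G=(\Phi^0)^T\Phi^0$. As in Chebyshev acceleration, define a polynomial $p$ of degree $L$ by

$$p(Q^2\sin^2\theta)=\frac{\sin(2L+1)\theta}{(2L+1)\sin\theta}.$$

Then $p(0)=1$, and $\lambda p(\lambda)^2\le Q^2/(2L+1)^2$ on $[0,Q^2]$. Since $G$ has rank at most $n$, the Frobenius norms obey

$$\|p(G)\|_F^2\ge m-n,\qquad\|\Phi^0p(G)\|_F^2\le\frac{nQ^2}{(2L+1)^2}.$$

Column $j$ of $p(G)$ is supported in $B_j(L)$, so it is $k$-sparse. Hence $\sigma_k^2\,(m-n)\le nQ^2/(2L+1)^2$, and (1.1) applies. QED

**Proof of Theorem 4.3(b).** We average a derivative over one entry, in the spirit of Wegner's estimate [14]. Assume $L\ge1$, and let $\mathcal P$ be the pattern of $\Phi^0$. Since $W_j(S)$ does not involve column $j$,

$$\frac\partial{\partial\xi_{rj}}\log(z+w_j(S))=2\mu_{rj}(S).$$

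For $(r,j)\in\mathcal P$ put

$$H_{rj}=\sum_{\ell<L}\log\frac{z+w_j(B_j(\ell))}{z+w_j(B^r(\ell))}.$$

By (4.1), the terms are nonnegative and are dominated by those of a telescoping sum. Also $w_j(\{j\})=\|\phi_j\|_2^2\le e^2$. So $0\le H_{rj}\le\log(1+e^2/z)$ for every value of $\xi$. Integrating over $\xi_{rj}\in[-\eta,\eta]$ gives

$$E\,\frac{\partial H_{rj}}{\partial\xi_{rj}}\le\frac{\log(1+e^2/z)}{2\eta}.$$

On the other hand, put $Z=\sum_jz/(z+w_j(B_j(L)))$. By (4.3), (4.4) and the monotonicity of $w_j$,

$$\frac12\sum_{(r,j)\in\mathcal P}\frac{\partial H_{rj}}{\partial\xi_{rj}}\ge L(m-Z-n).$$

Choose $z$ so that $\log(1+e^2/z)=2\eta\delta L/t$. As $|\mathcal P|\le tm$, the last two displays give $EZ\ge\delta m/2$.

The summands of $Z$ lie in $[0,1]$, so Lemma 4.2 gives $\operatorname{Var}Z\le k\,EZ$. Thus $Z\ge\delta m/4$ except with probability at most $8k/(\delta m)$. In that case some $j$ has $w_j(B_j(L))\le4z/\delta$. By (4.2),

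$$\sigma_k(\Phi)^2\le\frac{4z}\delta=\frac{4e^2}{\delta\,(\exp(2\eta\delta L/t)-1)}.$$

Since $4e^2<30$, (1.1) completes the proof. QED
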